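# Exact Sums with Overlap Are Private: A Short Proof of a Corrected Form of Duan's Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Duan's main theorem asserts that the exact sum of sufficiently many i.i.d. vectors in $[0,1]^m$ is differentially private under a covariance condition. We show that it is false in this generality, and give a short proof in every case where its conclusion holds. The missing hypothesis is *overlap*: some fixed number of unknown records must make any two values of a record indistinguishable with a fixed positive probability. Overlap is necessary for privacy. It holds when the query takes finitely many values, each with positive probability, and when its distribution has an absolutely continuous part. The proof that it suffices uses one identity and one variance bound. We also prove the original statement, with its original constant, when the other records' sum is replaced by its Gaussian approximation. Finally, we show that rounding to any fixed precision removes the need for overlap, for values in the support of the distribution.

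**Categories and Subject Descriptors:** H.2.0 [Database Management]; G.3 [Probability and Statistics]

**General Terms:** Security, Theory

**Keywords:** noiseless privacy, sum queries, total variation

## 1. INTRODUCTION

An adversary who sees a total over a large population, but does not know most of its terms, should learn little about any one of them. Duan [6] formulated this as a theorem on differential privacy in which the unknown records supply all the randomness.

His argument first replaces the sum of those records by a Gaussian vector, using the central limit theorem (CLT). It then splits off a spherical Gaussian, applies a one-dimensional privacy bound to each coordinate, and invokes a composition theorem. The first step is not valid. Privacy concerns every measurable set of outputs, and the CLT says nothing about sets defined by the low-order digits of the sum. These digits can reveal a record however large the database is.

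The theorem as printed therefore cannot be proved (section 4). What can be done is to prove its conclusion for every query and distribution for which that conclusion is true. Theorem 1 does this under an overlap hypothesis, and shows that without overlap there is no nontrivial guarantee at any database size.

The idea is easiest to see for discrete data. The sum is the same whether the target holds $x$ and another person holds $x'$, or the reverse. Averaging over the choice of that other person gives an exact equality between two weighted output distributions. The weights are averages of independent variables, so they are close to 1. This argument is the same in every dimension and needs no limit theorem, Gaussian estimate, composition theorem or coupling.

Two other repairs dispense with overlap. Theorem 2 treats the Gaussian approximation, which is what the argument of [6] actually analyzes. Theorem 3 treats the true sum rounded to a fixed precision, for values in the support of the distribution. Neither is needed for theorem 1.

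## 2. PRELIMINARIES

### 2.1 Sum Queries

Records $d_1,\dots,d_n$ are i.i.d. elements of a domain $D$. A query is a fixed measurable map $g:D\to[0,1]^m$, and its answer is $\sum_i a_i$ with $a_i=g(d_i)$. We write $K=g(D)$, and $\mu$, $\tau$, $V$ for the law, mean and covariance matrix of $a_i$. Logarithms are natural.

### 2.2 Privacy and Adversary Model

As in the proofs of Lemma 2 and Theorem 2 of [6], the target record is fixed and the others are random. By symmetry the target may be taken to be the last record. Put $\Delta=a_1+\dots+a_{n-1}$.

**DEFINITION 1.** *The sum is $(\epsilon,\delta)$-private if, for all $x,x'\in K$ and all Borel sets $S$,*
$$\Pr[x+\Delta\in S]\le e^\epsilon\Pr[x'+\Delta\in S]+\delta .$$

Any further records known to the adversary only translate $S$, so we omit them.

### 2.3 The Original Statement

Theorem 2 of [6] asserts that the sum is $(\epsilon,\delta)$-private if $n$ is sufficiently large and
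$$\lambda_{\min}(V)>\frac{2m^2\log(2m/\delta)}{(n-1)\epsilon^2}.\tag{1}$$

Here $\epsilon>0$ and $0<\delta<1$. We allow "sufficiently large" to depend on the query, the distribution, $\epsilon$ and $\delta$. Example 3 below shows that the threshold cannot be independent of the privacy parameters. Since (1) holds for all large $n$ exactly when $V$ is nonsingular, the assertion is that a nonsingular covariance implies privacy for all large $n$.

## 3. RELATED WORK

Privacy from the randomness of the data was developed further by Bhaskar et al. [4] and Bassily et al. [3]. Grining and Klonowski [8] give explicit bounds for Bernoulli sums and approach general scalar sums through the Berry–Esseen theorem. That low-order digits can defeat privacy is familiar from Mironov's work on floating-point noise [12].

The closest results are in the theory of random walks. Murphy [13, Theorem 1.3] shows that walks on an abelian Polish group, started at two given points, merge in total variation if and only if their laws overlap at some time. The distance is then $O(n^{-1/2})$. Schilling and Wang [14, Theorem 3.1] prove a uniform bound in $\mathbb R^m$ under uniform overlap for small shifts. Following Mineka [11] and Lindvall and Rogers [10], these proofs construct a coupling whose difference is a lazy random walk, and then estimate a hitting time. Theorem 1 is a uniform version of this known criterion, and we do not claim the criterion as new. Our proof replaces both the coupling and the hitting-time estimate by a variance computation.

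Averaging weights over interchangeable terms also has precedents. F.-Y. Wang [15] uses a change of measure of this kind for jump processes whose jump law has an absolutely continuous part. In the shuffle model, the privacy blanket analysis [1] reduces privacy to a sum of independent density ratios, and the clones analysis [7] hides the target among users who imitate it. We apply the device to the common part of two translated laws, which treats discrete, continuous and singular data together.

The proof of theorem 2 is standard. It combines the likelihood-ratio calculation of Hall, Rinaldo and Wasserman [9] with an exponential moment bound as in [5].

## 4. PRIVACY AND VARIANCE

In the following examples $m=1$ and $V>0$, so for fixed $\epsilon,\delta$ condition (1) holds for all large $n$.

**EXAMPLE 1 (The original statement is false).** Let $D=K=\{2^{-j}:j\ge1\}$, let $g$ be the identity, and give $2^{-j}$ probability $2^{-j}$. Take $x=2^{-j-1}$, $x'=1/2$ and $S=\mathbb R\setminus2^{-j}\mathbb Z$. With probability at least $1-n2^{-j}$, all other records are multiples of $2^{-j}$. Hence
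$$\Pr[x+\Delta\in S]\ge1-n2^{-j},\qquad \Pr[x'+\Delta\in S]\le n2^{-j}.$$
Letting $j\to\infty$ shows that privacy fails for every $n$, every $\epsilon$ and every $\delta<1$.

**EXAMPLE 2 (Excluding rare records does not help).** Let a record be an infinite sequence $\omega$ of fair bits, and let $g(\omega)=\sum_{j\ge1}\omega_j2^{-j^2}$. The answer is $s=\sum_jN_j2^{-j^2}$, where $N_j\le n$ counts the records whose $j$th bit is 1. Whenever $2^{2j-1}>n$,
$$N_j=\lfloor2^{j^2}s\rfloor\bmod 2^{2j-1}.$$
Indeed, the earlier terms of $2^{j^2}s$ are multiples of $2^{2j-1}$, and the later ones total at most $n2^{-2j}<1$.

For almost every pair $\omega,\omega'$, infinitely many of these $j$ have $\omega_j=1$ and $\omega'_j=0$. The event that $N_j=n$ for at least one such $j$ has probability 1 if the target is $\omega$, and probability 0 if it is $\omega'$.

**EXAMPLE 3 (Condition (1) does not determine the required size).** Let $K=\{0,1,\alpha\}$ with $\alpha\in(0,1)$ irrational, and give these values probabilities $0.495$, $0.495$, $0.01$. Then $V\ge0.99/4$, so (1) holds with $\epsilon=1$ and $\delta=2e^{-(n-1)/10}$. The answer is an integer with probability $0.99^{n-1}$ if the target is 0, and never if it is $\alpha$. For all large $n$, $0.99^{n-1}>\delta$.

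## 5. PRIVACY OF SUM QUERIES

### 5.1 A Reweighting Tool

**LEMMA 1.** *Let $A,A'$ be events, and let $W,W'$ be random variables with mean 1 and variance at most $v$. Then*
$$\Pr[A]-\Pr[A']\le E[W1_A]-E[W'1_{A'}]+\sqrt v .$$

PROOF. The positive and negative parts of $W-1$ each have mean $\frac12E|W-1|\le\frac12\sqrt v$. So $|E[W1_A]-\Pr[A]|\le\frac12\sqrt v$, and likewise for $W'$ and $A'$. $\square$

### 5.2 Finite Range Case

We begin with the case that motivates the proof. Suppose every value in $K$ has probability at least $p>0$. Let $A=\{x+\Delta\in S\}$ and $A'=\{x'+\Delta\in S\}$, and put
$$W=\frac{\#\{j<n:a_j=x'\}}{(n-1)\mu(\{x'\})},\qquad W'=\frac{\#\{j<n:a_j=x\}}{(n-1)\mu(\{x\})}.$$
Both $E[W1_A]$ and $E[W'1_{A'}]$ equal $\Pr[x+x'+a_1+\dots+a_{n-2}\in S]$. Both weights have mean 1 and variance at most $1/((n-1)p)$. By lemma 1, the sum is $(0,1/\sqrt{(n-1)p})$-private.

### 5.3 General Sum Queries

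Above, the laws of $x+a_1$ and $x'+a_1$ share mass at the point $x+x'$. Any shared mass will do, and a block of records can take the place of a single one.

**DEFINITION 2 (OVERLAP).** *Let $k\ge1$, $c>0$ and $Y=a_1+\dots+a_k$. The query has $(k,c)$-overlap if, for all $x,x'\in K$, there is a measure $\rho$ of total mass $c$ such that, for all Borel sets $S$,*
$$\rho(S)\le\Pr[x+Y\in S]\quad\text{and}\quad\rho(S)\le\Pr[x'+Y\in S].$$

**THEOREM 1 (MAIN).**

*(a) Suppose the query has $(k,c)$-overlap and $r=\lfloor(n-1)/k\rfloor\ge1$. Then the sum is $(0,1/\sqrt{rc})$-private. In particular, it is $(\epsilon,\delta)$-private for every $\epsilon\ge0$ once $n\ge1+k\lceil1/(c\delta^2)\rceil$.*

*(b) Conversely, if the sum is $(\epsilon,\delta)$-private for even one choice of $n\ge2$, $\epsilon\ge0$ and $\delta<1$, then the query has $(n-1,(1-\delta)e^{-\epsilon})$-overlap.*

PROOF. (a) Fix $x,x',S$, and let $A=\{x+\Delta\in S\}$ and $A'=\{x'+\Delta\in S\}$. The measure $\rho$ has densities $w,w'$, with values in $[0,1]$, relative to the laws of $x+Y$ and $x'+Y$. Thus for every $z\in\mathbb R^m$,
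$$E[w(x+Y)1_S(x+Y+z)]=\rho(S-z)=E[w'(x'+Y)1_S(x'+Y+z)].\tag{2}$$

Let $Y_1,\dots,Y_r$ be the sums of $r$ disjoint blocks of $k$ terms of $\Delta$, and put
$$W=\frac1{rc}\sum_{j=1}^r w(x+Y_j),\qquad W'=\frac1{rc}\sum_{j=1}^r w'(x'+Y_j).$$
Since $\Delta-Y_j$ is independent of $Y_j$, we may condition on it and use it as $z$ in (2). Summing over $j$ gives
$$E[W1_A]=E[W'1_{A'}].\tag{3}$$

In each weight, the $r$ summands are independent, lie in $[0,1]$ and have mean $c$, so each has variance at most $c$. Hence $W$ and $W'$ have mean 1 and variance at most $1/(rc)$. Lemma 1 gives $\Pr[A]-\Pr[A']\le1/\sqrt{rc}$.

(b) Let $P,P'$ be the laws of $x+\Delta$ and $x'+\Delta$, with densities $f,f'$ relative to $P+P'$. Put $S=\{f>f'\}$. The measure with density $\min(f,f')$ lies below both laws and has mass $b=P'(S)+P(S^c)$. By privacy,
$$1=P(S)+P(S^c)\le e^\epsilon b+\delta .$$
So $b\ge(1-\delta)e^{-\epsilon}$, and scaling this measure down gives $\rho$. $\square$

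Part (a) is the whole privacy proof. Part (b) shows that it covers every query and distribution for which the conclusion of the original theorem holds. Overlap is easy to check in the usual settings.

**COROLLARY 1.** *The sum is $(\epsilon,\delta)$-private for all sufficiently large $n$ in each of the following cases:*

1. *$K$ is finite and each of its points has positive probability.*
2. *$\mu$ has a nonzero absolutely continuous part.*

PROOF. In case 1, take $k=1$, let $c$ be the smallest probability of a point of $K$, and let $\rho$ put mass $c$ at $x+x'$.

In case 2, let $u$ be the density of that part and put $b=\frac12\int u$. Translation is continuous in $L^1$, so there is an integer $k$ such that
$$\int\min\{u(z),u(z-h)\}\,dz\ge b\qquad\text{whenever }\|h\|_\infty\le1/k.$$
Take $h=(x'-x)/k$. The integrand defines a measure below the laws of both $a_1$ and $h+a_1$. Its $k$-fold convolution, translated by $x$, lies below the laws of both $x+Y$ and $x'+Y$, and has mass at least $b^k$. This gives $(k,b^k)$-overlap.

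In both cases theorem 1(a) applies. $\square$

### 5.4 Gaussian Perturbation

If the Gaussian approximation is taken as exact, as in the proof in [6], then (1) does give an explicit threshold.

**THEOREM 2.** *Replace $\Delta$ by a Gaussian vector with mean $(n-1)\tau$ and covariance $\Sigma=(n-1)V$. For $0<\epsilon\le m$ and $0<\delta<1$, condition (1) implies $(\epsilon,\delta)$-privacy. For $\epsilon>m$, privacy holds once $n$ is large enough that (1) holds with $m$ in place of $\epsilon$.*

PROOF. The second claim follows from the first. Put $h=x-x'$ and $\Lambda=m\log(2m/\delta)$. Since $\|h\|_2^2\le m$, condition (1) gives $v:=h^T\Sigma^{-1}h\le\epsilon^2/(2\Lambda)$.

The logarithm of the ratio of the two output densities, evaluated at $x+\Delta$, is
$$L=h^T\Sigma^{-1}(\Delta-E\Delta)+v/2\sim\mathcal N(v/2,v).$$
Splitting according to whether $L\le\epsilon$ gives
$$\Pr[x+\Delta\in S]\le e^\epsilon\Pr[x'+\Delta\in S]+\Pr[L>\epsilon].$$
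Markov's inequality for $e^{tL}$ with $t=2\Lambda/\epsilon$ yields
$$\Pr[L>\epsilon]\le e^{-t\epsilon+t(t+1)v/2}\le e^{-\Lambda+\epsilon/2}\le\Big(\frac{\sqrt e\,\delta}{2m}\Big)^m\le\delta.\qquad\square$$

Large $\epsilon$ is treated separately because the classical Gaussian calibration, on which (1) is based, fails in that regime [2].

## 6. ROUNDED SUM QUERIES

Examples 1 and 2 use arbitrarily fine digits of the answer. The weighting argument also shows that no such attack survives rounding. Fix any $\eta>0$, and let $Q$ round each coordinate down to a multiple of $\eta$.

We use Weyl's criterion in the following form. If, along a sequence of probability measures on a circle, each Fourier coefficient at a nonzero frequency tends to 0, then the probability of an arc tends to its normalized length, uniformly over arcs.

**THEOREM 3.** *Let $\mu$ be any distribution on $[0,1]^m$, with support $T$, and let $0<\delta<1$. For all sufficiently large $n$, all $x,x'\in T$ and all Borel sets $S$,*
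$$\Pr[Q(x+\Delta)\in S]\le\Pr[Q(x'+\Delta)\in S]+\delta .$$

PROOF. Call a coordinate *finite* if it takes finitely many values on $T$. Choose $0<\gamma\le\delta\eta/(6m)$ smaller than every gap between distinct values of a finite coordinate.

Let $B,B'$ be the closed $\ell_\infty$-balls of radius $\gamma$ about $x,x'$. Their probabilities are at least some $c>0$ independent of $x,x'$. To see this, cover the compact set $T$ by finitely many balls of radius $\gamma/2$ centered in $T$. Each has positive probability, and each of $B,B'$ contains one of them. Put
$$W=\frac{\#\{j<n:a_j\in B'\}}{(n-1)\mu(B')},\qquad W'=\frac{\#\{j<n:a_j\in B\}}{(n-1)\mu(B)}.$$
These have mean 1 and variance at most $1/((n-1)c)$.

Let $A,A'$ be the two events in the statement and let $Z=a_1+\dots+a_{n-2}$. Independently of $Z$, draw $U,U'$ from $\mu$ conditioned on $B,B'$ respectively. Then
$$E[W1_A]=\Pr[Q(x+U'+Z)\in S],\qquad E[W'1_{A'}]=\Pr[Q(x'+U+Z)\in S].$$
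Almost surely, both $x+U'$ and $x'+U$ are within $\gamma$ of $x+x'$ and agree with it in every finite coordinate. So the two rounded vectors coincide unless some nonfinite coordinate of $x+x'+Z$ is within $\gamma$ of $\eta\mathbb Z$.

If $X$ is a nonfinite coordinate of $a_1$, then $|Ee^{2\pi i\ell X/\eta}|<1$ for every integer $\ell\ne0$. Otherwise $X$ would be confined to a translate of $(\eta/\ell)\mathbb Z$, which meets $[0,1]$ in a finite set. The Fourier coefficients of the corresponding coordinate of $Z$ modulo $\eta$ are the $(n-2)$th powers of these expectations, and so tend to 0.

By Weyl's criterion and a union bound, the rounded vectors differ with probability at most $3m\gamma/\eta\le\delta/2$ for large $n$, uniformly in $x,x'$. Lemma 1 now gives
$$\Pr[A]-\Pr[A']\le\frac\delta2+\frac1{\sqrt{(n-1)c}},$$
which is at most $\delta$ for large $n$. $\square$

## 7. DISCUSSION

### 7.1 Convergence

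Theorem 1 achieves $\epsilon=0$ with a size proportional to $1/\delta^2$. For positive $\epsilon$, the same identity gives the dependence on $\epsilon$ and $\delta$ that appears in (1).

**THEOREM 4.** *Suppose the query has $(k,c)$-overlap, $0<\epsilon\le1$ and $0<\delta<1$. The sum is $(\epsilon,\delta)$-private if*
$$N:=c\Big\lfloor\frac{n-1}k\Big\rfloor\ge\frac{36\log(2/\delta)}{\epsilon^2}.$$

PROOF. Keep the notation of the proof of theorem 1(a). From $e^u\le1+u+u^2$ for $|u|\le1$ and independence, we get $Ee^{tN(W-1)}\le e^{Nt^2}$ for $|t|\le1$.

Put $\theta=\epsilon/3$ and $s=\theta N/2$, so that $s\ge6\log2>4$. Using $u_+\le e^{su}/s$ and $t=\pm\theta/2$,
$$E\big(\pm(W-1)-\theta\big)_+\le e^{-N\theta^2/4}/s\le\delta/8 .$$
The same bound holds for $W'$. By (3),
$$(1-\theta)\Pr[A]-(1+\theta)\Pr[A']=E[(1-\theta-W)1_A]+E[(W'-1-\theta)1_{A'}]\le\delta/4.$$
Divide by $1-\theta\ge2/3$, and use $(1+\theta)/(1-\theta)\le1+\epsilon\le e^\epsilon$. $\square$

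### 7.2 The Role of the Covariance

For a single nonconstant counting query, let $p$ be the probability of the rarer value. Then $k=1$ and $c=p\ge V$, so for $\epsilon\le1$ theorem 4 recovers (1) with 36 in place of 2.

We do not obtain the constant of (1) for true sums, and example 3 shows that in general it is not valid for them. By examples 1 and 2, checking (1) alone cannot certify the privacy of an exact answer. This also affects the auditing procedure of [6], which is based on that condition.

## 8. CONCLUSION

Duan's theorem needs an additional hypothesis, and overlap is both necessary and sufficient for its conclusion. Under overlap, the proof reduces to identity (3) and the variance of an average. Without overlap, privacy for large databases still holds for values in the support of the distribution once the answer is rounded to a fixed precision.
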